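\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb,dsfont,hyperref}

\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\diam}{\operatorname{diam}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Regression with reject option: an elementary analysis\\ of the plug-in and $k$NN predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider regression with a prescribed rejection rate.
Denis, Hebiri and Zaoui proved that thresholding an estimate of the conditional variance at an empirical quantile is consistent, and they obtained rates of convergence for the $k$NN version of this rule.
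We give a short, self-contained proof of both theorems.
It rests on one bound on the excess risk, in which the distance between the estimated and the optimal thresholds does not appear.
Sup-norm estimates are then unnecessary: pointwise mean squared errors suffice, and Chebyshev's inequality is the only deviation bound we use.
The argument also weakens the noise condition to a bounded fourth moment and improves the logarithmic factor in the rate.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a wrong prediction is costly, it is natural to let an algorithm pass its hardest instances to a human.
Denis, Hebiri and Zaoui~\cite{DHZ20} studied this possibility in regression, with a fixed fraction $\varepsilon$ of rejected instances.
The best rule abstains where the conditional variance exceeds its quantile of order $1-\varepsilon$.
Their procedure estimates the variance from labeled data and the quantile from unlabeled data.
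They prove that it is consistent for any consistent preliminary estimators~\cite[Theorem~1]{DHZ20}, and they bound its excess risk when these estimators are $k$-Nearest-Neighbors ($k$NN) averages~\cite[Theorem~2]{DHZ20}.

The main obstacle is that the threshold is unknown.
To obtain rates, \cite{DHZ20} bounds the error on the threshold by the sup-norm error on the variance, through the $\infty$-Wasserstein distance.
Uniform bounds for $k$NN are therefore needed. They are derived from a covering argument, the VC dimension of balls, Sauer's lemma and Bernstein's inequality.
The unlabeled sample is handled by the Dvoretzky--Kiefer--Wolfowitz inequality and peeling.

In this paper, we prove both theorems at full strength with none of these tools.
The point is that the thresholds never have to be compared: two rules with the same rejection rate differ by a function of mean zero, so additive constants drop out.
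Section~\ref{sec:frame} sets up the problem.
Section~\ref{sec:plugin} states the resulting bound on the excess risk, of which consistency is an immediate consequence.
Section~\ref{sec:knn} applies the same bound to $k$NN, where only a bias--variance computation at a single point remains to be done.
Complete proofs are given in the supplementary material, and they invoke no result of~\cite{DHZ20}.

To our knowledge, the only earlier proof of the two theorems is the original one.
We keep from it the expression of the excess risk and the comparison with a pseudo-oracle that knows the law of the features; see~\cite{DH20} for their counterparts in classification.
Comparing two rules of equal mass is the exchange argument of Neyman and Pearson~\cite{NP33}.
Plug-in regret bounds of this type, for thresholds set at the population level, appear in~\cite[Section~7]{LJS21}, \cite[Proposition~6]{Lee25} and~\cite[Theorem~3]{Gia26}. The last of these also restricts the estimation error to the region where the two rules disagree.
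When the threshold is known, it is classical that pointwise deviation bounds and a margin assumption give fast rates~\cite{AT07,CD14}, and a pointwise study of regression with a fixed rejection cost is carried out in~\cite{NFP23}.
Our contribution is to join these two lines of argument, by an absorption step in the spirit of the comparison inequalities of~\cite{BJM06}, and to observe that second moments are then enough.
The facts we use about neighbor distances are standard~\cite{BD15}.

\section{Regression with reject option}
\label{sec:frame}

This section recalls the framework of~\cite{DHZ20}.
Given a random pair $(X,Y)$ in $\mathbb{R}^d\times\mathbb{R}$, write $f^*(x)=\E[Y|X=x]$ and $\sigma^2(x)=\E[(Y-f^*(X))^2|X=x]$.
Throughout, $\varepsilon\in(0,1)$ is fixed and $\sigma^2(X)\le M$ almost surely, for some constant $M$.
We set $t_+=\max(t,0)$.

\subsection{Risk and rejection rate}

A predictor with reject option $\Gamma_f$ returns at $X$ either $\{f(X)\}$ or $\emptyset$.
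Its decision may involve an auxiliary variable $\zeta$, independent of $(X,Y)$.
We describe it by its \emph{acceptance indicator} $a=a(X,\zeta)\in\{0,1\}$, which equals $1$ when a prediction is made.
Its rejection rate and its risk at price $\lambda\geq0$ are
\begin{equation*}
r(\Gamma_f)=1-\E_0[a]\enspace,\qquad
\mathcal{R}_\lambda(\Gamma_f)=\E_0\left[(Y-f(X))^2a\right]+\lambda\, r(\Gamma_f)\enspace.
\end{equation*}
Here $\E_0$ integrates over $(X,Y,\zeta)$ only, any data used to build $\Gamma_f$ being held fixed. The symbol $\E$ integrates over everything.

\subsection{Optimal predictor and excess risk}

\begin{assumption}
\label{ass:cont}
The law of $\sigma^2(X)$ has no atom.
\end{assumption}

Let $\lambda_\varepsilon=\inf\{t:\PP(\sigma^2(X)\le t)\geq1-\varepsilon\}\in[0,M]$, and define
\begin{equation*}
W=\sigma^2(X)-\lambda_\varepsilon\enspace,\qquad a^*=\one_{\{W\le0\}}\enspace.
\end{equation*}
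Then $|W|\le M$ and, by Assumption~\ref{ass:cont}, $\E_0[a^*]=1-\varepsilon$.
The optimal predictor $\Gamma^*_\varepsilon$ uses the function $f^*$ and the indicator $a^*$.
Conditioning on $(X,\zeta)$ gives
$\mathcal{R}_{\lambda_\varepsilon}(\Gamma_f)=\lambda_\varepsilon+\E_0[\{(f(X)-f^*(X))^2+W\}a]$.
The excess risk is therefore
\begin{equation}
\label{eq:excess}
\mathcal{E}_{\lambda_\varepsilon}(\Gamma_f):=\mathcal{R}_{\lambda_\varepsilon}(\Gamma_f)-\mathcal{R}_{\lambda_\varepsilon}(\Gamma^*_\varepsilon)
=\E_0\left[(f(X)-f^*(X))^2a\right]+\E_0\left[W(a-a^*)\right]\enspace.
\end{equation}

\section{Plug-in $\varepsilon$-predictor}
\label{sec:plugin}

We now describe the procedure of~\cite{DHZ20} and state our general bound.

\subsection{Estimation strategy}

Let $\hat f$ and $\hat\sigma^2$ be any estimators built from a sample $\mathcal{D}_n=\{(X_i,Y_i)\}_{i\le n}$ of copies of $(X,Y)$.
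Let $X_{n+1},\dots,X_{n+N}$ be copies of $X$, and let $\zeta_1,\dots,\zeta_N$ be copies of a real random variable $\zeta$.
All these copies, the pair $(X,Y)$ and $\zeta$ are mutually independent. Set
\begin{equation*}
S=\hat\sigma^2(X)+\zeta\enspace,\qquad
F(t)=\PP(S\le t\,|\,\mathcal{D}_n)\enspace,\qquad
\hat F(t)=\frac1N\sum_{i=1}^N\one_{\{\hat\sigma^2(X_{n+i})+\zeta_i\le t\}}\enspace.
\end{equation*}
The \emph{plug-in $\varepsilon$-predictor} $\hat\Gamma_\varepsilon$ uses the function $\hat f$ and the indicator
\begin{equation*}
\hat a=\one_{\{\hat F(S)\le1-\varepsilon\}}\enspace.
\end{equation*}
The choice $\zeta=0$ gives the predictor of~\cite[Theorem~1]{DHZ20}. A nonzero $\zeta$ will serve to break ties in Section~\ref{sec:knn}.

\subsection{Excess risk bound and consistency}

\begin{assumption}
\label{ass:hatcont}
Almost surely, $F$ is continuous.
\end{assumption}

\begin{theorem}
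\label{thm:cons}
Let $\Delta=S-\sigma^2(X)$. Under Assumptions~\ref{ass:cont} and~\ref{ass:hatcont}, we have
$\E\big[|r(\hat\Gamma_\varepsilon)-\varepsilon|\big]\le2N^{-1/2}$ and
\begin{equation}
\label{eq:main}
\E\left[\mathcal{E}_{\lambda_\varepsilon}(\hat\Gamma_\varepsilon)\right]
\le\E\left[(\hat f(X)-f^*(X))^2\right]+\E\left[(2|\Delta|-|W|)_+\right]+2MN^{-1/2}\enspace.
\end{equation}
In particular, if $\zeta=0$, $\E[(\hat f(X)-f^*(X))^2]\to0$ and $\E[|\hat\sigma^2(X)-\sigma^2(X)|]\to0$, then
$\E[\mathcal{E}_{\lambda_\varepsilon}(\hat\Gamma_\varepsilon)]\to0$ as $n,N\to\infty$.
\end{theorem}

This statement contains~\cite[Theorem~1]{DHZ20}.
The middle term of~\eqref{eq:main} only charges points where the error $|\Delta|$ exceeds half the distance from $\sigma^2(X)$ to the \emph{true} threshold.
From here on, we can thus argue as if $\lambda_\varepsilon$ were known.

\section{Application to $k$NN: rates of convergence}
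\label{sec:knn}

\subsection{Assumptions}

As in~\cite{DHZ20}, $X$ takes its values in a compact set $\mathcal{C}$ that is regular in the sense of~\cite{AT07}.
This means that, for some $c,t_0>0$, we have $\operatorname{Leb}(\mathcal{C}\cap B(x,t))\geq c\operatorname{Leb}(B(x,t))$ for all $x\in\mathcal{C}$ and $0<t\le t_0$, where $B(x,t)$ is the closed Euclidean ball.

\begin{assumption}
\label{ass:lip}
Both $f^*$ and $\sigma^2$ are $L$-Lipschitz on $\mathcal{C}$.
\end{assumption}

\begin{assumption}
\label{ass:dens}
The law of $X$ has a Lebesgue density that is at least $\mu_{\min}>0$ on $\mathcal{C}$.
\end{assumption}

\begin{assumption}[Margin]
\label{ass:margin}
There are $\alpha\geq0$ and $c^*>0$ such that $\PP(0<|W|\le t)\le c^*t^\alpha$ for all $t>0$.
\end{assumption}

\begin{assumption}[Noise]
\label{ass:noise}
There is $\kappa>0$ such that $\E[(Y-f^*(X))^4|X]\le\kappa^4$ almost surely.
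\end{assumption}

Assumptions~\ref{ass:lip}--\ref{ass:margin} are made in~\cite{DHZ20}.
That paper further requires that $Y$ be bounded, or that $Y=f^*(X)+\sigma(X)\xi$ with $\xi$ standard normal and independent of $X$.
Assumption~\ref{ass:noise} holds in both cases, since $\sigma^2$ is bounded on $\mathcal{C}$. It allows us to take $M=\kappa^2$.

Regularity and Assumption~\ref{ass:dens} give a constant $b>0$ such that
\begin{equation}
\label{eq:ball}
\PP(X\in B(x,t))\geq b\,t^d\qquad\text{for all }x\in\mathcal{C}\text{ and }0\le t\le\diam\mathcal{C}\enspace.
\end{equation}
This is immediate for $t\le t_0$, and it extends to larger $t$ by monotonicity after decreasing $b$.

\subsection{The $k$NN predictor}

For $1\le k\le n$, let $I(x)\subset\{1,\dots,n\}$ index the $k$ labeled points nearest to $x$, ties being broken by index. The estimators are
\begin{equation*}
\hat f(x)=\frac1k\sum_{i\in I(x)}Y_i\enspace,\qquad
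\hat\sigma^2(x)=\frac1k\sum_{i\in I(x)}\left(Y_i-\hat f(X_i)\right)^2\enspace.
\end{equation*}
Both use the whole of $\mathcal{D}_n$.
The \emph{$k$NN $\varepsilon$-predictor} is the corresponding $\hat\Gamma_\varepsilon$, with $\zeta$ uniform on $[0,u]$ for some $u>0$.
It satisfies Assumption~\ref{ass:hatcont}, because $\zeta$ has a density and is independent of $(X,\mathcal{D}_n)$.

\subsection{Rates of convergence}

We write $k\propto n^{2/(d+2)}$ when the ratio of the two sides stays between two positive constants.

\begin{theorem}
\label{thm:rate}
Suppose that Assumptions~\ref{ass:cont} and~\ref{ass:lip}--\ref{ass:noise} hold, that $k\propto n^{2/(d+2)}$ and that $u\le n^{-1/(d+2)}$. For the $k$NN $\varepsilon$-predictor,
\begin{equation*}
\E\left[\mathcal{E}_{\lambda_\varepsilon}(\hat\Gamma_\varepsilon)\right]\le C\left(\psi_n+N^{-1/2}\right)\enspace,
\qquad
\psi_n=\begin{cases}
n^{-(1+\alpha)/(d+2)}&\text{if }\alpha<1\enspace,\\
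n^{-2/(d+2)}(1+\log n)&\text{if }\alpha=1\enspace,\\
n^{-2/(d+2)}&\text{if }\alpha>1\enspace.
\end{cases}
\end{equation*}
The constant $C$ depends only on $L$, $\kappa$, $c^*$, $\alpha$, $\mathcal{C}$, $\mu_{\min}$, $d$ and the constants in the choice of $k$.
\end{theorem}

In all three cases, $\psi_n$ is at most a constant times
\begin{equation*}
n^{-2/(d+2)}+(\log n)^{\alpha+1}\,n^{-(\alpha+1)/(d+2)}\enspace,
\end{equation*}
so Theorem~\ref{thm:rate} contains~\cite[Theorem~2]{DHZ20}.\footnote{In~\cite{DHZ20} the noise enters $C$ through a constant $c_0$ that satisfies $\E[\exp(\pm(Y-f^*(X))/c_0)|X]\le\exp(1)$. Since $t^4\le24\cosh t$, one may take $\kappa=3c_0$. The dependence on $\mu_{\min}$ is implicit there and comes from their Lemma~1.}
Under the noise conditions of~\cite{DHZ20}, the logarithm at $\alpha=1$ can be removed as well; see Remark~\ref{rem:log}.

\section{Conclusion}

A fixed rejection rate makes the threshold unknown, but it also makes the threshold cancel from the comparison with the optimal rule.
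The consistency theorem and the $k$NN rates of~\cite{DHZ20} both follow from this cancellation.
Since inequality~\eqref{eq:main} is not specific to $k$NN, it yields rates in the same way for any estimators whose pointwise mean squared errors are bounded uniformly over the support.

\appendix

\section*{Supplementary material}

Section~\ref{app:cons} proves Theorem~\ref{thm:cons}.
Section~\ref{app:rate} deduces Theorem~\ref{thm:rate} from it, using a pointwise bound for the $k$NN estimators that is proved in Section~\ref{app:knn}.
The letter $C$ denotes constants that may change from line to line and depend only on the quantities listed in Theorem~\ref{thm:rate}.

\section{Proof of the consistency result: Theorem~\ref{thm:cons}}
\label{app:cons}

Put $q=1-\varepsilon$ and $U=F(S)$. By Assumption~\ref{ass:hatcont}, $U$ is uniform on $[0,1]$ given $\mathcal{D}_n$.
We compare both $\hat a$ and $a^*$ with the pseudo-oracle indicator
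\begin{equation*}
\tilde a=\one_{\{U\le q\}}=\one_{\{S\le\tau\}}\enspace,\qquad\text{where }\tau=\max\{t:F(t)\le q\}\enspace.
\end{equation*}
Note that $\tau$ depends only on $\mathcal{D}_n$, and that $\E_0[\tilde a]=q=\E_0[a^*]$.

\medskip
\noindent$\bullet$ {\bf Step 1.} \emph{From $\hat a$ to $\tilde a$.}
Given $(\mathcal{D}_n,X,\zeta)$, the variable $N\hat F(S)$ is binomial with parameters $N$ and $U$. So $\hat F(S)$ has conditional mean $U$ and conditional variance at most $1/(4N)$.
If $\hat a\neq\tilde a$, then $q$ lies between $\hat F(S)$ and $U$, whence $|\hat F(S)-U|\geq|U-q|$.
Chebyshev's inequality gives
\begin{equation}
\label{eq:calib}
\E\left[|\hat a-\tilde a|\right]
\le\E\left[\min\left(1,\frac1{4N(U-q)^2}\right)\right]
\le\int_{\mathbb{R}}\min\left(1,\frac1{4Nt^2}\right){\rm d}t=\frac2{\sqrt N}\enspace.
\end{equation}
Since $r(\hat\Gamma_\varepsilon)-\varepsilon=\E_0[\tilde a-\hat a]$, this proves the bound on the rejection rate.

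\medskip
\noindent$\bullet$ {\bf Step 2.} \emph{From $\tilde a$ to $a^*$.}
We may assume that $\E[|\Delta|]<\infty$, as otherwise~\eqref{eq:main} is trivial.
Let $J=|\tilde a-a^*|$. The definitions of $a^*$ and $\tilde a$ give, respectively,
\begin{equation*}
W(\tilde a-a^*)=|W|J\qquad\text{and}\qquad(S-\tau)(\tilde a-a^*)\le0\enspace.
\end{equation*}
In the second relation, write $S-\tau=W+\Delta+(\lambda_\varepsilon-\tau)$ and apply $\E_0$.
The constant $\lambda_\varepsilon-\tau$ disappears because $\E_0[\tilde a-a^*]=0$, and we obtain
\begin{equation*}
\E_0[|W|J]\le-\E_0[\Delta(\tilde a-a^*)]\le\E_0[|\Delta|J]\enspace.
\end{equation*}
Consequently,
\begin{equation}
\label{eq:exchange}
\E_0[W(\tilde a-a^*)]=\E_0[|W|J]\le2\E_0[|\Delta|J]-\E_0[|W|J]\le\E_0\left[(2|\Delta|-|W|)_+\right]\enspace.
\end{equation}

\medskip
\noindent$\bullet$ {\bf Conclusion.}
By~\eqref{eq:excess} and $|W|\le M$,
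\begin{equation*}
\mathcal{E}_{\lambda_\varepsilon}(\hat\Gamma_\varepsilon)\le\E_0\left[(\hat f(X)-f^*(X))^2\right]+\E_0[W(\tilde a-a^*)]+M\,\E_0[|\hat a-\tilde a|]\enspace.
\end{equation*}
Taking expectations and using~\eqref{eq:calib} and~\eqref{eq:exchange} proves~\eqref{eq:main}.
Consistency follows because $(2|\Delta|-|W|)_+\le2|\Delta|$. \qed

\section{Proof of the rates of convergence: Theorem~\ref{thm:rate}}
\label{app:rate}

Let $h=n^{-1/(d+2)}\le1$. The choice of $k$ gives $1/k+(k/n)^{2/d}\le Ch^2$, and $0\le\zeta\le h$.
Since $X$ is independent of $\mathcal{D}_n$, Proposition~\ref{prop:knn} below shows that
\begin{equation*}
\E\left[(\hat f(X)-f^*(X))^2\right]\le Ch^2\le C\psi_n\qquad\text{and}\qquad\E[\Delta^2\,|\,X]\le Ch^2\enspace.
\end{equation*}
It remains to bound the middle term of~\eqref{eq:main}.
By Assumptions~\ref{ass:cont} and~\ref{ass:margin}, $\PP(|W|\le t)\le c^*t^\alpha$.
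As $W$ is a function of $X$, Chebyshev's inequality applied conditionally on $X$ yields
\begin{align}
\E\left[(2|\Delta|-|W|)_+\right]
&=\int_0^\infty\PP\left(|W|\le t<2|\Delta|\right){\rm d}t
\le\int_0^\infty\min(1,c^*t^\alpha)\,\min\left(1,\frac{Ch^2}{t^2}\right){\rm d}t\label{eq:integral}\\
&\le C\left(h^{1+\alpha}+h^2\int_h^1t^{\alpha-2}\,{\rm d}t+h^2\right)\enspace,\nonumber
\end{align}
where we split the range of integration at $h$ and at $1$.
The last integral is at most $h^{\alpha-1}/(1-\alpha)$ if $\alpha<1$, equals $\log(1/h)$ if $\alpha=1$, and is at most $1/(\alpha-1)$ if $\alpha>1$.
In each case the right-hand side is at most $C\psi_n$. \qed

\section{Pointwise error of the $k$NN estimators}
\label{app:knn}

\begin{proposition}
\label{prop:knn}
Under Assumptions~\ref{ass:lip},~\ref{ass:dens} and~\ref{ass:noise}, for all $x\in\mathcal{C}$ and $1\le k\le n$,
\begin{equation*}
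\E\left[(\hat f(x)-f^*(x))^2\right]+\E\left[(\hat\sigma^2(x)-\sigma^2(x))^2\right]\le C\left(\frac1k+\Big(\frac kn\Big)^{2/d}\right)\enspace.
\end{equation*}
\end{proposition}

\begin{proof}
For $z\in\mathcal{C}$, let $R(z)=\max_{i\in I(z)}\|X_i-z\|$ and $\rho(z)=k^{-1/2}+R(z)\le1+\diam\mathcal{C}$.
In Steps~1 and~2 we fix $X_1,\dots,X_n$ and write $\|\cdot\|_p$ for the conditional $L_p$ norm.
The errors $e_i=Y_i-f^*(X_i)$ are then independent and centered, with variances $\sigma^2(X_i)$ and $\|e_i\|_4\le\kappa$.

\medskip
\noindent$\bullet$ {\bf Step 1.} \emph{Bias and variance.}
For any set $I$ of $k$ indices, expanding the powers gives
\begin{equation*}
\Big\|\sum_{i\in I}e_i\Big\|_4^4\le k\kappa^4+3k(k-1)\kappa^4\le3k^2\kappa^4\enspace,\qquad
\Big\|\sum_{i\in I}\left(e_i^2-\sigma^2(X_i)\right)\Big\|_2^2\le k\kappa^4\enspace.
\end{equation*}
For $i\in I(z)$, the values $f^*(X_i)$ and $\sigma^2(X_i)$ are within $LR(z)$ of $f^*(z)$ and $\sigma^2(z)$. Hence
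\begin{equation}
\label{eq:biasvar}
\|\hat f(z)-f^*(z)\|_4\le C\rho(z)\enspace,\qquad
\Big\|\frac1k\sum_{i\in I(z)}e_i^2-\sigma^2(z)\Big\|_2\le C\rho(z)\enspace.
\end{equation}
This holds for every $z\in\mathcal{C}$, including the points $X_i$, which are fixed.

\medskip
\noindent$\bullet$ {\bf Step 2.} \emph{Estimated residuals.}
Let $i\in I(x)$ and $\delta_i=\hat f(X_i)-f^*(X_i)$.
The $k$ neighbors of $x$ all lie within distance $2R(x)$ of $X_i$, so $R(X_i)\le2R(x)$.
By~\eqref{eq:biasvar}, $\|\delta_i\|_4\le C\rho(x)$.
Since $Y_i-\hat f(X_i)=e_i-\delta_i$ and $\rho$ is bounded, the Cauchy--Schwarz inequality gives
\begin{equation*}
\big\|(Y_i-\hat f(X_i))^2-e_i^2\big\|_2=\|\delta_i(\delta_i-2e_i)\|_2\le\|\delta_i\|_4\left(\|\delta_i\|_4+2\kappa\right)\le C\rho(x)\enspace.
\end{equation*}
Averaging over $i\in I(x)$ and using~\eqref{eq:biasvar} again, we get $\|\hat\sigma^2(x)-\sigma^2(x)\|_2\le C\rho(x)$.
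The left-hand side in the proposition is thus at most $C\,\E[\rho(x)^2]\le C(1/k+\E[R(x)^2])$.

\medskip
\noindent$\bullet$ {\bf Step 3.} \emph{The radius.}
The function $G(t)=\PP(\|X-x\|\le t)$ is continuous because $X$ has a density.
So $G(R(x))$ is the $k$th smallest of the $n$ independent uniform variables $G(\|X_i-x\|)$, and it has the ${\rm Beta}(k,n+1-k)$ law.
By Jensen's inequality and~\eqref{eq:ball},
\begin{equation*}
\left(\E[R(x)^2]\right)^d\le\E[R(x)^{2d}]\le\frac{\E[G(R(x))^2]}{b^2}=\frac{k(k+1)}{b^2(n+1)(n+2)}\le\frac2{b^2}\Big(\frac kn\Big)^2\enspace.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
\label{rem:log}
This refinement is not needed for the theorems.
Suppose that $\E[(Y-f^*(X))^8|X]$ is bounded, as it is in both noise models of~\cite{DHZ20}, and let $C$ depend on this bound.
For independent centered $V_1,\dots,V_k$ and $p\in\{4,8\}$, we have $\|\sum_iV_i\|_p\le C\sqrt k\max_i\|V_i\|_p$. Indeed, only the $O(k^{p/2})$ monomials in which no index occurs exactly once contribute to the $p$th moment.
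Steps~1 and~2 therefore hold with $\|\cdot\|_8$ and $\|\cdot\|_4$ in place of $\|\cdot\|_4$ and $\|\cdot\|_2$.
In Step~3, the bound $\E[G(R(x))^4]\le24(k/n)^4$ gives $\E[R(x)^4]\le C(k/n)^{4/d}$.
Hence $\E[\Delta^4|X]\le Ch^4$ in Section~\ref{app:rate}.
For $\alpha=1$, the left-hand side of~\eqref{eq:integral} is then at most $C\int_0^\infty t\min(1,h^4/t^4)\,{\rm d}t=Ch^2$, and Theorem~\ref{thm:rate} holds with $\psi_n=n^{-2/(d+2)}$.
\end{remark}

\end{document}
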